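# Interpolation Forces the KLM Properties in Plausibility Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friedman and Halpern showed that the KLM properties, once sound for a class of plausibility measures, are almost always complete. They obtained soundness by imposing two conditions that restate instances of those properties. We derive these conditions from interpolation. Consider any class of plausibility spaces that is nondegenerate, meaning that a default about a disbelieved proposition can have possible exceptions. We prove three results for propositional defaults. First, entailment from finite knowledge bases has Maehara interpolation if and only if it is system **P**. Second, the KLM properties are sound and complete if complete default theories can be merged whenever they agree on their shared vocabulary and subject matter. Third, ordinary Craig interpolation for Boolean combinations of defaults forces the KLM properties inside every disbelieved event. It forces them everywhere if the measures are totally ordered, are given by sets of probability measures, or keep any four beliefs jointly consistent.

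## 1. Introduction

Knowledge about what typically happens comes from many sources, and these sources use different vocabularies. A theory of default reasoning should tell us what follows from such knowledge and when it can be combined. On the first question there is a well-established core, the *KLM properties* of Kraus, Lehmann, and Magidor [1990], also called system **P**.

Friedman and Halpern [2001] asked why so many different semantics lead to this one system. They worked with *plausibility measures*, which are monotone set functions with values in a partial order. They proved that the KLM properties are sound exactly when the measures satisfy two conditions, A2 and A3, and that a mild richness condition then gives completeness.

This explains completeness, but leaves soundness to be explained. A2 is a translation of the AND rule, and A3 is a case of the OR rule. Why should a representation of uncertainty satisfy them? Probability measures, belief functions, and fuzzy measures in general do not.

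Our answer is that *without them, default theories cannot be combined on the basis of what they say in their common language*. For an example, read a default as saying that a conditional probability exceeds 1/2. Two agents regard $p$ as possible but less likely than $\neg p$, so they accept the same defaults in the vocabulary $\{p\}$. The first divides $\neg p$ into two cases, each more likely than $p$. The second divides it into two other cases, each less likely than $p$. Their defaults imply $\Pr(p)<1/3$ and $\Pr(p)>1/3$, respectively. They disagree about $p$, but no default in their shared vocabulary expresses the disagreement.

This example uses addition. We show that the phenomenon needs only monotonicity and a partial order. Let $\mathcal S$ be any nondegenerate class of plausibility spaces (Definition 2.2).

- Entailment from finite knowledge bases in $\mathcal S$ has Maehara interpolation if and only if it is system **P** (Theorem 3.2).
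- If complete theories that agree on their shared vocabulary and subject matter can be merged, then every space in $\mathcal S$ satisfies A2 and A3, and entailment is again system **P** (Theorem 4.2).
- Craig interpolation for the conditional logic of $\mathcal S$ yields A2 and A3 inside every disbelieved event. It yields them everywhere under any one of three further hypotheses, one of which covers all real-valued measures (Theorem 5.1).

Section 2 reviews plausibility measures. Sections 3, 4, and 5 present the three results. Section 6 discusses earlier work, and Section 7 concludes. The proofs are in the appendix.

## 2. Plausibility Measures and Defaults: A Review

A *plausibility space* $(W,\mathcal F,\mathrm{Pl})$ consists of a set of worlds, an algebra of subsets of $W$, and a map from that algebra to a partially ordered set. The least value is $\bot=\mathrm{Pl}(\emptyset)$, and we require:

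**A1.** If $A\subseteq B$, then $\mathrm{Pl}(A)\le \mathrm{Pl}(B)$.

All sets of worlds below belong to $\mathcal F$. A set is *null* if its plausibility is $\bot$. For **disjoint** sets $A$ and $B$ we write

- $A\succ B$, or $B\prec A$, if $\mathrm{Pl}(A)>\mathrm{Pl}(B)$, and say that $A$ *dominates* $B$;
- $A\parallel B$ if neither dominates the other;
- $A\unrhd B$ if $A\succ B$ or $A\cup B$ is null.

A set is *disbelieved* if its complement dominates it. Note that $A$ is null iff $\emptyset\unrhd A$, and that $A\succ B$ iff $A\unrhd B$ and $A$ is nonnull.

A *structure* is a space together with a measurable assignment of truth values to propositions. It satisfies the default $\varphi\to\psi$ if
$$[\![\varphi\wedge\psi]\!]\unrhd[\![\varphi\wedge\neg\psi]\!].$$

By a *semantics* we mean a class $\mathcal S$ of spaces, with all measurable assignments allowed. Thus no primitive proposition has a special meaning. We write $\Delta\models_{\mathcal S}d$ if every structure over $\mathcal S$ that satisfies the knowledge base $\Delta$ satisfies the default $d$. Knowledge bases and vocabularies are finite throughout.

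We write $\vdash_{\mathbf P}$ for derivability in system **P**. This system consists of $\varphi\to\varphi$, replacement of equivalent antecedents, weakening of consequents, and the following rules.

- **AND.** From $\varphi\to\psi$ and $\varphi\to\chi$ infer $\varphi\to\psi\wedge\chi$.
- **OR.** From $\varphi\to\chi$ and $\psi\to\chi$ infer $\varphi\vee\psi\to\chi$.
- **CM.** From $\varphi\to\psi$ and $\varphi\to\chi$ infer $\varphi\wedge\psi\to\chi$.

A space is *qualitative* if it satisfies:

**A2.** If $A,B,C$ are pairwise disjoint, $A\cup B\succ C$, and $A\cup C\succ B$, then $A\succ B\cup C$.

**A3.** The union of two null sets is null.

A semantics is qualitative if all its spaces are. It is *rich* if any mutually exclusive satisfiable formulas $\varphi_1,\dots,\varphi_n$, with $n>1$, have strictly decreasing plausibilities ending in $\bot$ in some structure.

**Theorem 2.1** ([Friedman and Halpern 2001, Theorems 5.4 and 5.8]). *System **P** is sound for $\mathcal S$ iff $\mathcal S$ is qualitative. In that case it is complete iff $\mathcal S$ is rich.*

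We assume neither A2 nor A3, and replace richness by the existence of one configuration of three sets.

**Definition 2.2.** A tuple $(C_1,\dots,C_n)$ of disjoint sets is *descending* if $C_i\succ C_{i+1}\cup\dots\cup C_n$ for all $i<n$. It is a *ladder* if, in addition, $C_n$ is nonnull. A semantics is *nondegenerate* if one of its spaces contains a ladder of length 3.

The first entry of a ladder can be enlarged so that the ladder partitions $W$. Hence ladders of all lengths give richness, and nondegeneracy is equivalent to
$$\{\mathit{true}\to\neg p,\ p\to q\}\not\models_{\mathcal S}(p\wedge\neg q)\to\mathit{false}.$$
It says that "things are typically not birds" and "birds typically fly" do not make flightless birds impossible.

## 3. Default Entailment and Interpolation

Suppose that a query is answered using two knowledge bases, the first of which contains private vocabulary. We would like to replace the first by a summary in the shared vocabulary. The usual name for this requirement on a consequence relation is Maehara interpolation [Czelakowski and Pigozzi 1999].

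**Definition 3.1.** A semantics has *Maehara interpolation* if the following holds. Whenever $\Delta_1$ is over a vocabulary $V_1$, $\Delta_2\cup\{d\}$ is over $V_2$, and $\Delta_1\cup\Delta_2\models_{\mathcal S}d$, there is a knowledge base $\Gamma$ over $V_1\cap V_2$ such that $\Delta_1$ entails every member of $\Gamma$ and $\Gamma\cup\Delta_2\models_{\mathcal S}d$.

The definition mentions no rule of default inference. Nevertheless, it determines all of them.

**Theorem 3.2.** *A nondegenerate semantics $\mathcal S$ has Maehara interpolation iff $\models_{\mathcal S}$ and $\vdash_{\mathbf P}$ coincide on finite knowledge bases.*

*Proof.* See Appendix A.2. ∎

Thus a nondegenerate semantics loses interpolation if it drops any KLM inference, and also if it adds any other.

## 4. Merging Default Theories

Maehara interpolation is demanding, since the summary may contain only unnegated defaults. We now consider agents who agree completely on their common ground, both on the defaults they accept and on those they reject. Their subject matters may differ: one may study birds and the other aquatic animals.

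For a formula $\sigma$ over $V$, the *$(V,\sigma)$-theory* of a structure is the set of defaults over $V$ that it satisfies and whose antecedents imply $\sigma$.

**Definition 4.1.** A semantics is *mergeable* if the following holds. Let $\sigma_1,\sigma_2$ be formulas over $V_0=V_1\cap V_2$ whose disjunction is not a tautology. If structures $M_1,M_2$ have the same $(V_0,\sigma_1\wedge\sigma_2)$-theory, then some structure has both the $(V_1,\sigma_1)$-theory of $M_1$ and the $(V_2,\sigma_2)$-theory of $M_2$.

The restriction on $\sigma_1\vee\sigma_2$ only weakens the requirement. It lets us include semantics in which $W$ must be nonnull.

**Theorem 4.2.** *Every nondegenerate mergeable semantics is qualitative and rich. Hence system **P** is sound and complete for it.*

*Proof.* See Appendix A.3. ∎

This is our central result. The difficulty is that the semantics is arbitrary, so we cannot choose the comparisons that appear when two theories are merged. We study comparisons between *overlapping* sets. Defaults cannot state these directly, but a third set of intermediate plausibility reveals them. Mergeability makes such revealed comparisons depend only on the defaults. We show that a failure of A2 or A3 is incompatible with this dependence.

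Once A2 and A3 are available, we can say exactly which semantics are mergeable. A finite family $(W_x)_{x\in X}$ of disjoint, possibly empty, sets in a space induces a relation $\succ$ on disjoint subsets of $X$. We call $(X,\succ)$ a *frame*, and the *type* of the family. Let $\mathcal K(\mathcal S)$ be the class of frames arising from $\mathcal S$.

A frame is *ranked* if there is a function $r:X\to[0,1]$ such that $A\succ B$ iff $\max_A r>\max_B r$, where $\max_\emptyset r=0$. It is *linear* if the positive values of $r$ are distinct.

**Theorem 4.3.** *A nondegenerate semantics $\mathcal S$ is mergeable iff $\mathcal K(\mathcal S)$ is the class of all linear frames, all ranked frames, or all qualitative frames.*

*Proof.* See Appendix A.3. ∎

These are the finite configurations underlying the conditional logics of Stalnaker [1968], Lewis [1973], and Burgess [1981]. In particular, possibility measures, $\kappa$-rankings, and preferential structures all give mergeable semantics.

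## 5. Conditional Logic

We now drop the reference to subject matter. A semantics has *Craig interpolation* if, for every valid implication $\alpha\Rightarrow\beta$ between Boolean combinations of defaults, there is such a combination $\gamma$ over their shared vocabulary with $\alpha\Rightarrow\gamma$ and $\gamma\Rightarrow\beta$ valid.

A nonempty set $\mathcal P$ of probability measures gives a plausibility measure whose values are the vectors $(\Pr(A))_{\Pr\in\mathcal P}$, ordered coordinatewise.

**Theorem 5.1.** *Let $\mathcal S$ be a nondegenerate semantics with Craig interpolation.*

*(a) $\mathcal S$ is rich, and A2 and A3 hold among the subsets of any disbelieved set.*

*(b) $\mathcal S$ is qualitative, so that system **P** is sound and complete for it, under any one of these hypotheses:*

1. *No space in $\mathcal S$ is the union of four disbelieved sets.*
2. *Every measure in $\mathcal S$ is given by a set of probability measures.*
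3. *Every measure in $\mathcal S$ has totally ordered values.*

*(c) Under hypothesis 3, rational monotonicity also holds: $\varphi\to\psi$ and $\neg(\varphi\to\neg\chi)$ imply $\varphi\wedge\chi\to\psi$.*

*Proof.* See Appendix A.4. ∎

Hypothesis 1 says that any four beliefs are jointly consistent. Hypothesis 3 covers every class of probability measures, belief functions, lower probabilities, or fuzzy measures. However such a class is chosen, it can be nondegenerate and have Craig interpolation only by satisfying the whole rational system of Lehmann and Magidor [1992].

The theorem also holds if Craig interpolation is assumed instead for the language with nested conditionals. See the remark after Lemma A.1.

## 6. Related Work

The closest work is that of Friedman and Halpern [2001], whose framework and completeness theorem we use. Dubois, Fargier, and Prade [2004] characterize the confidence relations whose conditional beliefs are deductively closed, so AND is among their hypotheses. Dubois, Fargier, Prade, and Perny [2002] reach nonmonotonic inference from an ordinal version of Savage's axioms. Theorems 3.2 and 4.2 assume no closure of beliefs and no sure-thing principle.

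Characterizing a logic by its metatheoretic properties goes back to Lindström [1969]. Classification by interpolation is associated with Maksimova [1977], whose classification above S4 was recently completed by Santschi and Vooijs [2026]. Two tools we use are classical: the connection between interpolation and amalgamation, and the transfer of finite extensions between tuples of the same type [Fraïssé 1954].

For conditionals, Lellmann and Pattinson [2012] proved Craig interpolation for Lewis's logic V and several extensions. Akbar Tabatabai, Iemhoff, and Jalali [2022] proved interpolation for weak conditional logics, some of which lack AND. Their results show that our conclusions depend on interpreting defaults by a plausibility order. Amir [2002] and Gabbay and Schlechta [2010] study a different problem, interpolation between the premise and conclusion of a nonmonotonic inference.

The representation by words in Lemma A.2(a) is essentially the decomposition of path-independent choice functions due to Aizerman and Malishevski [1981].

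## 7. Conclusions

Among nondegenerate plausibility semantics, system **P** is the only logic of finite default entailment with Maehara interpolation, and it is also forced by mergeability. The soundness of the KLM properties can therefore be explained without assuming any of AND, OR, or CM.

We have not determined whether the extra hypotheses in Theorem 5.1(b) can be dropped. A counterexample would need incomparable plausibility values and four jointly inconsistent beliefs, while obeying system **P** inside every disbelieved event.

## Appendix A. Detailed Proofs

### A.1 Frames and words

A partial function $f$ from a frame $X$ to a finite set $Z$ makes $Z$ a frame, the *image* of $X$, by putting $A\succ B$ iff $f^{-1}A\succ f^{-1}B$. The class $\mathcal K(\mathcal S)$ is closed under images. Let $\mathcal E(\mathcal S)$ consist of the types of families that cover their space. It is closed under images by total functions.

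Suppose that partial surjections $f:X\rightharpoonup Z$ and $g:Y\rightharpoonup Z$ have the same image frame. Put
$$X*Y=\{(x,y):f(x)=g(y)\in Z\}\ \sqcup\ (X\setminus\operatorname{dom}f)\ \sqcup\ (Y\setminus\operatorname{dom}g).$$
A *merger* is a frame on $X*Y$ whose images under the two natural partial projections are $X$ and $Y$. When $f$ and $g$ are total, we call it an *amalgam*. A class *has mergers* (or *amalgams*) if it contains one for all such $X,Y$ in the class and all such $f,g$.

**Lemma A.1.** *(a) $\mathcal S$ is mergeable iff $\mathcal K(\mathcal S)$ has mergers. (b) If $\mathcal S$ has Craig interpolation, then $\mathcal E(\mathcal S)$ has amalgams.*

*Proof.* A $(V,\sigma)$-theory carries exactly the information in the frame on the $V$-assignments that satisfy $\sigma$. For the "if" direction of (a), merge the two frames and realize the merger in a space. Give its worlds the corresponding assignments, extended arbitrarily where necessary. Let all remaining worlds falsify $\sigma_1\vee\sigma_2$.

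Conversely, let $f,g$ be given. Choose $V_0,\sigma_1,\sigma_2$, with $\sigma_1\vee\sigma_2$ not a tautology, so that the assignments satisfying
$$\sigma_1\wedge\sigma_2,\qquad \sigma_1\wedge\neg\sigma_2,\qquad \neg\sigma_1\wedge\sigma_2$$
can be mapped onto $Z$, $X\setminus\operatorname{dom}f$, and $Y\setminus\operatorname{dom}g$, respectively. Call these assignments *codes*, and fix a preferred code for each point. Add enough private propositions to $V_1$ that the extensions of each code for $z$ can be mapped onto $f^{-1}(z)$. Do the same for $V_2$ and $g$.

Realize $X$ and $Y$ by structures $M_1,M_2$ that use only extensions of preferred codes, with the remaining worlds falsifying $\sigma_1\vee\sigma_2$. They have the same $(V_0,\sigma_1\wedge\sigma_2)$-theory. Decoding the worlds of the structure given by mergeability yields a merger.

For (b), use the same coding with $\sigma_1=\sigma_2=\mathit{true}$. Let $\alpha_i$ state exactly which defaults over $V_i$ hold in $M_i$. If $\alpha_1\wedge\alpha_2$ were unsatisfiable, an interpolant for $\alpha_1\Rightarrow\neg\alpha_2$ would distinguish $M_1$ from $M_2$ over $V_0$. So it has a model, which decodes to an amalgam. ∎

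*Remark.* Part (b) also holds for the nested language of Friedman and Halpern [2001, Section 8], in which each world is assigned a space from $\mathcal S$. Give every world of $M_i$ the space of $M_i$. Add to each structure one such world outside that space, with the same truth assignment in both. By induction, every conditional over $V_0$ has one truth value throughout both structures. So no nested interpolant distinguishes the two added worlds.

We next record some properties of $\unrhd$. Always $A\unrhd\emptyset$. Under A3, $A\unrhd B$ holds whenever $B$ is null, and otherwise means $A\succ B$. Hence, on disjoint sets, it is transitive and *monotone*: the left side may be enlarged and the right side shrunk. In a qualitative frame we also have
$$A\cup B\unrhd C\ \text{ and }\ A\cup C\unrhd B\quad\Longrightarrow\quad A\unrhd B\cup C.\tag{1}$$

A *word* is a finite sequence of points, with repeated occurrences ignored. It *satisfies* $A\unrhd B$ if each of its letters in $B$ is preceded by a letter in $A$. A set of words *determines* the frame in which $A\unrhd B$ iff all the words satisfy it. This frame comes from a preferential structure with one chain for each word, so it is qualitative [Friedman and Halpern 2001, Theorems 4.2 and 5.5]. The linear frames are those determined by one word.

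A word is *admissible* for a frame if it satisfies every statement $A\unrhd B$ true there. Images of words are taken letter by letter, dropping letters on which the function is undefined.

**Lemma A.2.** *Let $X$ be a qualitative frame.*

*(a) $X$ is determined by its admissible words.*

*(b) The admissible words of an image of $X$ are exactly the images of admissible words of $X$.*

*(c) For any partial surjections $f:X\rightharpoonup Z$ and $g:Y\rightharpoonup Z$, words over $X$ and $Y$ with the same image in $Z$ are the projections of one word over $X*Y$.*

*Proof.* Suppose that $A\unrhd B$ fails and that $w$ is an admissible word avoiding $A\cup B$. Let $R$ be the set of points not in $w$. If $R\setminus\{x\}\unrhd\{x\}$ for every $x\in R\setminus A$, repeated use of (1) gives $A\unrhd R\setminus A$, and hence $A\unrhd B$. So this fails for some $x\in R\setminus A$. By monotonicity, $wx$ is admissible. Repeating the argument, we extend $w$ until it first reaches $B$, without meeting $A$.

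Taking $w$ empty proves (a). For (b), images of admissible words are clearly admissible. If $z_1\cdots z_k$ is admissible for the image $Z$, then $Z\setminus\{z_1,\dots,z_i\}\unrhd\{z_i\}$ fails for each $i$. Apply the extension argument successively to the preimages of these pairs.

For (c), let the common image be $z_1\cdots z_k$. Write the words as $u_0x_1u_1\cdots x_ku_k$ and $v_0y_1v_1\cdots y_kv_k$, where $x_i,y_i$ are the first letters over $z_i$. Use
$$u_0v_0\,(x_1,y_1)\,u_1v_1\cdots(x_k,y_k)\,u_kv_k,$$
replacing a letter $x$ of $u_j$ over $z_i$ by $(x,y_i)$, and a letter $y$ of $v_j$ over $z_i$ by $(x_i,y)$. Since $i\le j$, the extra letters in the projections are repetitions. ∎

### A.2 Proofs for Section 3

**Proof of Theorem 3.2.** We first show that $\vdash_{\mathbf P}$ has Maehara interpolation. By Theorem 2.1, $\Delta\vdash_{\mathbf P}d$ iff every word of truth assignments that satisfies $\Delta$ satisfies $d$.

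Suppose $\Delta_1\cup\Delta_2\vdash_{\mathbf P}d$. Let $X$ be the frame on $V_1$-assignments determined by all words satisfying $\Delta_1$. Let $\Gamma$ contain, up to equivalence, all defaults over $V_1\cap V_2$ true in $X$. These follow from $\Delta_1$. If a word $v$ of $V_2$-assignments satisfies $\Gamma\cup\Delta_2$, its restriction to $V_1\cap V_2$ is admissible for the image of $X$. By Lemma A.2 it lifts to a word satisfying $\Delta_1$, which can be combined with $v$. The combined word satisfies $d$, so $v$ does too.

For the converse, let $\mathcal S$ be nondegenerate and have Maehara interpolation. We use interpolation in the following form.

*Elimination.* Fix names for the blocks of a finite partition, allowing empty blocks. Let $\Delta_1$ consist of $\unrhd$-statements about the blocks and some further sets. Let $\Delta_2$ and $d$ concern the blocks and other further sets. Let $\Gamma$ consist of all statements $U\unrhd V$ about unions of blocks that $\Delta_1$ entails. If $\Delta_1\cup\Delta_2$ entails $d$, then so does $\Gamma\cup\Delta_2$.

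To see this, code the blocks by assignments to a shared vocabulary, with a preferred code for each. Every model can be presented using only preferred codes. In such presentations, each member of an interpolant becomes a statement about blocks, and this statement belongs to $\Gamma$.

We also use an observation. If $\Delta_1$ has a model in which one block is the whole space and is nonnull, then that block occurs on the right of no statement in $\Gamma$.

*Step 1: A3 holds.* Take blocks $R,P,Q,O$, subsets $B,B'$ of $O$, and
$$\Delta_1=\{R\cup P\unrhd B,\ B\unrhd R\cup Q\},\qquad
\Delta_1'=\{R\cup Q\unrhd B',\ B'\unrhd R\cup P\}.$$
Together these entail that $R$ is null, since otherwise they give a strict cycle. Eliminating $B$ and then $B'$ shows that the corresponding $\Gamma\cup\Gamma'$ also entails this.

Consider a model with $O\succ R$, $R$ nonnull, and $P=Q=\emptyset$. It violates some $U\unrhd V$ in $\Gamma\cup\Gamma'$, and by symmetry we may take it in $\Gamma$. By the observation, neither $O$ nor $P$ occurs in $V$. The violation therefore requires that $R$ occur in $V$ and that $O$ not occur in $U$.

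Now specialize to $Q=\emptyset$. This consequence of $\Delta_1$ becomes either $\emptyset\unrhd R$ or $P\unrhd R$. A ladder $(P,B,R)$ rules out the first. Hence, for all pairwise disjoint sets in spaces of $\mathcal S$,
$$R\cup P\unrhd B\ \text{ and }\ B\unrhd R\quad\Longrightarrow\quad P\unrhd R.\tag{2}$$
If $P$ and $R$ are null, taking $B=\emptyset$ shows that $P\cup R$ is null.

*Step 2: $E\unrhd G_1$ and $E\unrhd G_2$ imply $E\unrhd G_1\cup G_2$.* Take blocks $E,G,O$, where $G=G_1\sqcup G_2$, and let $\Delta_1$ be the two premises. Let $\Delta_2=\{\emptyset\unrhd E\}$. By A3, their union entails that $G$ is null.

Thus a model with $O\succ G$, $G$ nonnull, and $E=\emptyset$ violates a member of $\Gamma$. Neither $E$ nor $O$ occurs on its right. It must be $E\unrhd G$ or $\emptyset\unrhd G$, and either gives the conclusion.

*Step 3: A2 holds.* Take blocks $A,G,O$, where $G=B\sqcup C$, and put
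$$\Delta_1=\{A\cup B\unrhd C,\ A\cup C\unrhd B\},\qquad
\Delta_2=\{\emptyset\unrhd A,\ O\unrhd G\}.$$
We claim that these entail that $G$ is null. First add $\Delta_3=\{A\cup B\unrhd F,\ F\unrhd C\}$, where $F\subseteq O$. As $A$ is null, Step 2 gives $F\unrhd A\cup C$, and hence $F\unrhd B$. By (2), $A\unrhd B$. So $B$ is null, then $C$ is null, and finally $G$ is null.

Eliminate $F$ from $\Delta_3$, using the blocks $A\cup B$, $C$, $O$. By the observation, the only nontrivial consequences have the form $U\unrhd C$. A ladder $(A\cup B,F,C)$ shows that $U$ contains a block. Each such statement already follows from $\Delta_1\cup\Delta_2$, which proves the claim.

The last paragraph of Step 2, with $A$ in place of $E$, now shows that $\Delta_1$ entails $A\unrhd G$. This gives A2.

*Step 4: richness.* Take blocks $G,O$, a subset $F$ of $O$, and
$$\Delta_1=\{O\setminus F\unrhd F\cup G,\ F\unrhd G\}.$$
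A ladder of length 3 shows that the only possible nontrivial member of $\Gamma$ is $O\unrhd G$. Write $G=C_2\sqcup\dots\sqcup C_n$ and $C_1=O$, and let $\Delta_2$ say that $C_i\unrhd\bigcup_{j>i}C_j$ for each $i<n$.

If a ladder of length $n$ exists, then $\Gamma\cup\Delta_2$ does not entail that $C_n$ is null. Neither, therefore, does $\Delta_1\cup\Delta_2$. This gives a ladder of length $n+1$. So $\mathcal S$ is rich, and Theorem 2.1 completes the proof. ∎

### A.3 Proofs for Section 4

Theorem 4.2 follows from Lemma A.1 and the next result.

**Theorem A.3.** *Let $\mathcal K$ be a class of frames that is closed under images, has mergers, and contains a ladder of length 2. Then $\mathcal K$ contains ladders of all lengths, and all its frames are qualitative.*

Fix such a class. We work in a frame of $\mathcal K$ and repeatedly *enlarge* it by splitting points and adding new ones. Old sets are identified with their preimages, so comparisons between them never change. Sets of newly added points are called *fresh*. Mergers give the following principle.

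*Transfer.* Suppose that disjoint nonempty sets $(A_1,\dots,A_n)$ in the current frame have the same type as disjoint nonempty sets $(A_1',\dots,A_n')$ in some $Y\in\mathcal K$. Then we can enlarge the current frame to contain a copy of $Y$ in which each $A_i'$ is $A_i$ and the rest of $Y$ is fresh. We allow $n=0$.

All nonnull sets have the same type. So every nonnull set dominates a fresh nonnull set, and every set is dominated by a fresh set. Iterating the second fact gives descending tuples of all lengths, with last entry null or nonnull as we wish.

The type of a descending tuple depends only on its length and on whether its last entry is null. Consequently, any pair $A\succ B$ can be *stretched*. For any $1\le i<n$ we can obtain a descending tuple $(C_1,\dots,C_n)$ with
$$A=C_1\cup\dots\cup C_i,\qquad B=C_n,$$
and with all other entries fresh. (If $B$ is empty, omit it from the transfer.)

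For possibly overlapping sets, write $A\sqsupset C$ if some enlargement contains a *witness* $B$, disjoint from $A\cup C$, with $A\succ B\succ C$. Transfer has two consequences. Witnesses can always be chosen fresh. Also, tuples of nonempty sets with the same type satisfy the same $\sqsupset$-relations between unions of their entries.

Using fresh witnesses, we see that $\sqsupset$ is irreflexive, transitive, and monotone. By stretching, it agrees with $\succ$ on disjoint sets.

Most of the work is to prove
$$E\succ B\ \text{ and }\ E\succ C\quad\Longrightarrow\quad E\succ B\cup C.\tag{U}$$

**In Lemmas A.4–A.9 we assume that (U) fails in some frame of $\mathcal K$.** Existence statements are understood to hold after enlargement.

**Lemma A.4.** *If $G\succ E$ and $E$ is nonnull, then $G$ splits into four nonnull sets, each dominated by $E$.*

*Proof.* By transfer, one such pair suffices. We may also allow null or empty pieces. Indeed, stretching $E$ against a piece adds a fresh nonnull set to that piece while keeping it dominated by $E$.

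Take a failure of (U), say $G=G_1\sqcup G_2$ with $E\succ G_1$, $E\succ G_2$, and $E\not\succ G$. Both $E$ and $G$ are nonnull. If $G\succ E$, we are done.

Otherwise $E\parallel G$. By transfer, whenever $E'$ is nonnull and a disjoint set $G'$ does not dominate it, $G'$ splits into two sets dominated by $E'$. (This is trivial if $E'\succ G'$.) It therefore suffices to find a nonnull set dominated by a union of two disjoint sets, neither of which dominates it alone.

Suppose there is none. Split $E$ into $E_1,E_2\prec G$, and take a fresh nonnull $F\prec G$. Some $G_i$ dominates $F$. Since $E\succ G_i$, some $E_j$ dominates $G_i$. Since $G\succ E_j$, some $G_k$ dominates $E_j$. Continuing gives an infinite strictly increasing sequence among four sets, which is impossible. ∎

In Lemmas A.5–A.9, all sets denoted by single letters are nonnull. The type of a triple $B\succ C\succ D$ is determined by the comparison between $B$ and $C\cup D$, since all other comparisons follow from A1 and transitivity.

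**Lemma A.5.** *If $B\succ C\succ D$, then $D$ has a nonnull subset $D'$ with $B\succ C\cup D'$.*

*Proof.* Split $C$ so that $(C_1,C_2,D)$ is a ladder. The triples $(B,C,D)$ and $(B,C_1,C_2\cup D)$ have the same type. For the second triple, the subset $C_2$ has the required property. Apply transfer. ∎

**Lemma A.6.** *If $R\succ P$, then $R\cup P\not\sqsupset R$.*

*Proof.* Suppose that $R\cup P\succ B\succ R$. Stretching gives a fresh $Q_0\succ R$ with $B\succ R\cup Q_0$. Since $Q_0\succ P$, the pair $(Q_0,P)$ has the type of $(C_1\cup C_3,C_2)$ for a ladder $(C_1,C_2,C_3)$. So $Q_0$ has a nonnull subset $Q\prec P$. By Lemma A.5, shrink $Q$ so that $R\succ P\cup Q$.

Now $(R,P,Q)$ is a ladder and $R\cup P\sqsupset R\cup Q$. By transfer,
$$R\cup P\sqsupset R\cup Q\quad\text{for every ladder }(R,P,Q).\tag{3}$$

Start again with a ladder $(P_1,P_2,P_3,P_4,E)$, and put $P=\bigcup_iP_i$. Take a fresh $G\succ P$ and, by Lemma A.4, split it into $Q_1,\dots,Q_4\prec E$. Take a fresh $R\succ G\cup P$. For each $i$, the triple
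$$\Bigl(R\cup\bigcup_{j<i}Q_j\cup\bigcup_{j>i}P_j,\ \ P_i,\ \ Q_i\Bigr)$$
is a ladder. Four applications of (3) give $R\cup P\sqsupset R\cup G$. But $(R,G,P)$ is also a ladder, so $R\cup G\sqsupset R\cup P$. This is a contradiction. ∎

Call $(B,C,D)$ *bad* if $B\succ C\succ D$ but $B\not\succ C\cup D$. Lemma A.6 excludes $C\cup D\succ B$. Thus $B\parallel C\cup D$, and **all bad triples have the same type**.

Bad triples exist. Take a ladder $(G,B,C)$, split $G$ into four pieces dominated by $C$, and add the pieces to $C$ one at a time. Initially $B$ dominates the growing set, and finally it does not. The first change gives a bad triple.

All incomparable pairs of nonnull sets have the same type. So transfer gives:
$$\text{if }B\parallel G,\text{ then }G=C\sqcup D\text{ for some bad triple }(B,C,D).\tag{4}$$

**Lemma A.7.** *If $(B,C,D)$ is bad, then $B\cup C\not\sqsupset C\cup D$.*

*Proof.* Otherwise the relation holds for every bad triple. Take a fresh $M$ such that $(B,M,C)$ is a ladder. Then $(M,C,D)$ is bad, since $M\succ C\cup D$ would imply $B\succ C\cup D$. Hence $B\succ M\cup C\sqsupset C\cup D$, which again gives $B\succ C\cup D$. ∎

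**Lemma A.8.** *If $P,R$ are disjoint and $P\cup R\sqsupset R$, then $P\succ R$.*

*Proof.* By Lemma A.6, a counterexample has $P\parallel R$. Suppose there is one. Then $P\cup R\sqsupset R$ for every incomparable pair. We first claim that
$$P\parallel R,\quad P\parallel R\cup Q,\quad P\succ Q,\quad R\succ Q
\quad\Longrightarrow\quad P\cup R\sqsupset R\cup Q.\tag{5}$$

The hypotheses allow two types, according as $P\cup Q\succ R$ or $P\cup Q\parallel R$. It suffices to realize each type together with the conclusion. In doing so we need not check $P\parallel R\cup Q$. Indeed, $P\parallel R$ excludes $P\succ R\cup Q$, while the conclusion and Lemma A.6 exclude $R\cup Q\succ P$.

Take $P\parallel R$ and fresh witnesses with
$$P\cup R\succ B\succ R,\qquad P\cup R\succ B'\succ P.$$
Stretching $(B,R)$ gives a fresh $G\succ R$ with $P\cup R\sqsupset R\cup G$. By (4), $P$ dominates a nonnull subset of $R$. Let $E$ be a fresh nonnull set dominated by that subset, and split $G$ into four pieces dominated by $E$. Both $P$ and $R$ dominate every piece.

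Add these pieces to $P$ one at a time, until the growing set first dominates $R$. Let $P'$ be the set just before this happens, and $Q$ the next piece. Then $P'\parallel R$, $P'\cup Q\succ R$, and $P'\cup R\sqsupset R\cup Q$. This realizes the first type.

For the second, Lemma A.5 gives a nonnull subset $Q$ of a piece with $B'\succ P\cup Q$. Then both $P\cup R\sqsupset R\cup Q$ and $P\cup R\sqsupset P\cup Q$. The latter gives $R\parallel P\cup Q$, as above. This proves (5).

Now take a bad triple $(B,C,D)$ and put $P=C\cup D$. Split $B$ so that $(N,M,R,C)$ is a ladder. Every set $R'$ with $R\subseteq R'\subseteq R\cup N$ is incomparable with $P$. For $R'\succ P$ would imply $B\succ P$, and $P\succ R'\succ C$ would contradict Lemma A.6.

Moreover, $P\cup M\succ R$ but $P\cup M\not\succ R\cup N$. Otherwise
$$(M\cup C)\cup D\succ N\succ M\cup C,$$
again contrary to Lemma A.6.

Split $N$ into four pieces dominated by $C$. Add them to $R$ until $P\cup M$ first fails to dominate the growing set. This gives a bad triple $(P\cup M,R',Q)$. The triple $(P,R',Q)$ satisfies the hypotheses of (5). Therefore $P\cup M\cup R'\sqsupset R'\cup Q$, contradicting Lemma A.7. ∎

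**Lemma A.9.** *For every bad triple $(B,C,D)$ there is a fresh nonnull $F$ with $F\cup D\succ B$ and $C\cup D\succ F$.*

*Proof.* By transfer, it suffices to find one bad triple with such an $F$ disjoint from it. Take a ladder $(G,E,H_0)$. Split $G$ into four pieces dominated by $H_0$, and add them to $H_0$ until the growing set first dominates $E$. We obtain $H\succ F$ with $H\cup F\succ E$ and $H\not\succ E$. Lemma A.6 excludes $E\succ H$, so $E\parallel H$.

By (4), write $H=C\sqcup D$ with $E\succ C\succ D$. The set $E$ witnesses $C\cup D\cup F\sqsupset C$. Lemma A.8 gives $D\cup F\succ C$. Choose a fresh $B$ with $D\cup F\succ B\succ C$.

If $B\succ H$, then $H\cup F\sqsupset H$, contrary to Lemma A.6. So $(B,C,D)$ is bad, and $F$ is as required. ∎

**Proof of Theorem A.3.** Suppose that (U) fails. Take a bad triple $(B,S,C)$ and split $S$ into four pieces dominated by $C$. Add them to $C$ until $B$ first fails to dominate the growing set. This gives a bad triple $(B,C',D)$ with $D\subseteq S$ and $C'\cup D\subseteq S\cup C$.

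Let $F$ be given by Lemma A.9 for this triple. Then $F\cup S\succ B\succ S$, so $F\succ S$ by Lemma A.8. Consequently $S\cup C\succ F\succ S$. Since $S\succ C$, this contradicts Lemma A.6. **Thus (U) holds throughout $\mathcal K$.**

From now on sets may again be null. We have
$$T\sqsupset B\ \text{ and }\ T\sqsupset C\quad\Longrightarrow\quad T\sqsupset B\cup C.\tag{6}$$
Indeed, for disjoint fresh witnesses $F,F'$, two applications of (U) give $T\succ F\cup F'\succ B\cup C$. Also, $T\sqsupset B$ whenever $T$ is nonnull and $B$ is null, with any fresh nonnull set dominated by $T$ as witness.

If the union $T$ of two null sets were nonnull, (6) would give $T\sqsupset T$. This proves A3.

For A2, suppose $A\cup B\succ C$ and $A\cup C\succ B$. Put $G=B\cup C$ and $T=A\cup G$. By (6), $T\sqsupset G$. If $A\not\succ G$, then also $T\sqsupset A$. This is immediate if $A$ is null or $G\succ A$. In the remaining case $A$ and $G$ are nonnull and incomparable, so $(A,G)$ and $(G,A)$ have the same type. Now (6) gives $T\sqsupset T$, a contradiction. ∎

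**Proof of Theorem 4.3.** We first check that the three classes have mergers. For qualitative frames, combine all pairs of admissible words with the same image, using Lemma A.2(c). By parts (a) and (b), the resulting words determine a merger. For linear frames, combine the two determining words.

For ranked frames, rescale the two functions $r$, preserving order and zeros, so that their maxima over corresponding fibers agree. Give $(x,y)$ the value $\min(r(x),r(y))$, and let unpaired points keep their values. Taking maxima recovers both functions.

Conversely, let $\mathcal K=\mathcal K(\mathcal S)$ have mergers. Its frames are qualitative by Theorem A.3. Null points occur in no admissible word, so they can be freely added and deleted, and we ignore them. By A2, a union of disbelieved sets is disbelieved. Call the points that are not disbelieved *top* points.

*Case 1: in every frame, each top point dominates the set of all points that are not top.* Repeatedly removing the top points shows that every frame is ranked. If no two points are ever incomparable, then $\mathcal K$ is the class of linear frames.

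Otherwise, merging $k$ tied points with two tied points over one common point gives $k+1$ tied points. By transfer, we can then split each point of a ladder into any number of tied points. This gives all ranked frames.

*Case 2: some top point $b$ does not dominate the set $Z$ of points that are not top.* Call a subset $Y$ of a frame a *summand* if, for $y\in Y$, $A\succ\{y\}$ implies $A\cap Y\succ\{y\}$. A frame partitioned into summands is determined by them, and we write it as their sum. By A2, a ladder of points is a summand as soon as its complement does not dominate its last point.

Write $L_n$ for the ladder of $n$ points, $1$ for $L_1$, and $G_k$ for the sum of $k$ copies of $L_n$. By Lemma A.2(a), every qualitative frame is an image of some $G_k$, for some $n$. So it suffices to construct these frames.

Split the set of top points so that $(C_0,\dots,C_{n-1},Z)$ is a ladder. The part of $b$ outside $C_0$ is disbelieved, so the part $b'$ inside $C_0$ is not. Also $b'\not\succ Z$. Hence $(C_1,\dots,C_{n-1},Z,b')$ has type $L_n+1$.

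If $P+1$ and $1+Q$ belong to $\mathcal K$, their amalgam over $1+1$ is $P+Q$. So all sums of two ladders belong to $\mathcal K$. It remains to show, for $k\ge2$, that $G_k\in\mathcal K$ implies $G_k+1\in\mathcal K$.

Fix $i\le k$. Take the sum of the ladders $(a_i,s_i,g_1,\dots,g_n)$ and $(b_i,t_i,h)$. By transfer, split $h$ so that, together with $g_1,\dots,g_n$, it forms a copy of $G_k$ whose $i$th ladder is $g_1,\dots,g_n$. Put $P=a_i\cup t_i$ and $Q=b_i\cup s_i$. Both dominate $G_k$, and neither is disbelieved. So the type of $P,Q$ and the points of $G_k$ does not depend on $i$.

Transfer all $k$ configurations into one frame, and let $b^*=\bigcap_i b_i$. The set $Q\setminus b^*=\bigcup_i s_i$ is disbelieved, so $b^*$ is not. For each $i$, the union of $b^*$ and the other ladders does not dominate the last point of the $i$th ladder. Thus $b^*$ and $G_k$ form $G_k+1$. ∎

### A.4 Proofs for Section 5

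**Proof of Theorem 5.1.** Spaces in which $W$ is null satisfy A2, A3, and every default, so we ignore them. By Lemma A.1, $\mathcal E=\mathcal E(\mathcal S)$ has amalgams. Transfer is now available only for partitions of the whole frame, and there are no fresh points.

(a) Let $1\oplus Y$ be the frame obtained by adding to $Y$ a point that dominates all of $Y$. This description determines the frame. Put
$$\mathcal K^-=\{Y:1\oplus Y\in\mathcal E\}.$$
These are the types of families whose union is disbelieved. The class is closed under images, since discarded points can be sent to the added point. It contains a ladder of length 2.

It is also closed under $Y\mapsto1\oplus Y$. To see this, take a descending partition $(T,M,D)$ with $D$ null iff $Y$ is null. One exists by nondegeneracy. Amalgamate it with $1\oplus Y$ over $(T\cup M,D)$, omitting $D$ if $Y$ is empty.

We claim that $\mathcal K^-$ has mergers. Given $X,Y,Z,f,g$, add three points to each frame by applying $1\oplus{}$ three times. Call them $t,m_2,m_1$, with $t$ highest. Extend $f$ and $g$ by the identity on these points. Also send $X\setminus\operatorname{dom}f$ to $m_1$, and $Y\setminus\operatorname{dom}g$ to $m_2$.

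The extended maps are total and have the same image, namely $Z$ with its three added points. Their amalgam has underlying set
$$(X*Y)\ \sqcup\ \{(t,t),(m_2,m_2),(m_1,m_1)\}.$$
Its restriction to $X*Y$ is a merger and is dominated by $(t,t)$. This proves the claim. Theorem A.3, applied to $\mathcal K^-$, gives (a).

We record two consequences.

- By transfer, every disbelieved $D$ is the last entry of a descending partition $(T,M_1,M_2,D)$, after enlargement. Here $M_1\cup M_2\cup D$ is disbelieved.
- The frame is not a finite union of null sets. Otherwise, intersecting these with a nonnull disbelieved set such as $M_1$ would contradict (a). In particular, every null set is disbelieved.

(b) Assume hypothesis 1. We first show that a union $G$ of two disbelieved sets is disbelieved. If its complement $G^c$ were disbelieved, three such sets would cover the frame. If $G\parallel G^c$, then $(G,G^c)$ and $(G^c,G)$ have the same type. Transfer would then split $G^c$ into two disbelieved sets, giving a cover by four. So $G^c\succ G$. Since null sets are disbelieved, A3 now follows from (a).

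Next we show:
$$\text{if }A\succ B,\text{ then after enlargement some disbelieved }A'\subseteq A\text{ dominates }B.\tag{7}$$
Here $B$ is disbelieved, and we may assume that $A$ is not. Let $R=(A\cup B)^c$. If $R$ is disbelieved, take a descending partition $(T,M_1,M_2,B\cup R)$ and put $A'=M_1$.

Otherwise take a descending partition $(T,M_1,M_2,B)$, and put
$$A^*=\begin{cases}(A\setminus M_2)\cup M_1&\text{if }R\succ B,\\ A\cup M_1&\text{otherwise,}\end{cases}
\qquad R^*=(A^*\cup B)^c.$$
Neither $A^*$ nor $R^*$ is disbelieved, since they differ from $A$ and $R$ by disbelieved sets. In particular, all four sets are nonnull. In each of the partitions $(A,B,R)$ and $(A^*,B,R^*)$, the only unions of blocks that can be dominated are $B$ and $\emptyset$. Moreover $A^*\succ B$, and $R^*\succ B$ iff $R\succ B$. So the partitions have the same type. Transferring $M_1\subseteq A^*$ proves (7). (Omit $B$ from the transfer if it is empty.)

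Now suppose $A\cup B\succ C$ and $A\cup C\succ B$. Two applications of (7) give a disbelieved $A'\subseteq A$ with $A'\cup B\succ C$ and $A'\cup C\succ B$. The set $A'\cup B\cup C$ is disbelieved. By (a), $A'\succ B\cup C$, which proves A2.

It remains to derive hypothesis 1 from each of the others. Suppose that disbelieved sets $D_1,\dots,D_4$ cover a frame. We may take them disjoint.

Under hypothesis 2, enlarge the frame so that each $D_i$ ends a descending partition of length 4. In a space realizing the enlarged frame, every probability measure in $\mathcal P$ gives each $D_i$ probability at most $1/8$. This is impossible.

Under hypothesis 3, apply the classification in the proof of Theorem 4.3 to $\mathcal K^-$. That argument used only the hypotheses of Theorem A.3. A totally ordered measure cannot produce $L_2+1$, so every frame in $\mathcal K^-$ is ranked.

Choose a nonnull $D_i$ dominated by no other $D_j$. After enlargement there is $M\succ D_i$ with $M\cup D_i$ disbelieved. Since the frame on this set is ranked, some $M\cap D_j$ dominates $D_i$. Then $D_j\succ D_i$, a contradiction.

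(c) Under hypothesis 3, (7) and the fact that $\mathcal K^-$ is ranked show that $B\cup C\succ A$ implies $B\succ A$ or $C\succ A$, for pairwise disjoint sets. Totality shows that $B\succ A$ implies $B\succ C$ or $C\succ A$. In qualitative spaces, these two conditions imply rational monotonicity [Friedman and Halpern 2001, Proposition 8.3]. ∎
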